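# Universally consistent estimation of regression functions and conditional intensities in stationary point process models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe one realization of a marked point process in $\mathbb R^d$ and regress each response on its covariate and on all other marked points. Least squares estimators over general sieves, including neural nets, are shown to be strongly consistent in mean square over the window. This holds for every stationary process with finite intensity and square integrable responses. No mixing, Markov or ergodicity condition is needed, and the growth of the sieve does not depend on the distribution. For integrable responses a second estimator is strongly consistent at each point.

It follows that the Papangelou intensity of every stationary Gibbs process of finite intensity can be estimated strongly consistently, both in $L^1$ over the window and pointwise. For a stationary process of finite intensity, the conditional law of the pattern in a bounded set given the outside can be estimated in total variation whenever it has a density with respect to the Poisson law. For bounded responses and finite classes of bounded local functions we also obtain an oracle inequality under arbitrary dependence, with a remainder of optimal order.

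Keywords: universal consistency, stationary point processes, Papangelou intensity, Gibbs processes, sieves, neural nets

## 1 Introduction

This paper deals with regression and intensity estimation from a single realization of a spatial point process. Döhler and Rüschendorf (2003), building on Lugosi and Zeger (1995), proved universal strong consistency of sieved least squares estimators for independent copies of a process whose points are themselves independent. Our main result dispenses with both independence assumptions. For every stationary marked point process with finite intensity and square integrable responses, the sieved least squares fit converges to the conditional mean of a response given all other data. This yields one estimator that is strongly consistent for the conditional intensity of every stationary Gibbs process of finite intensity. The range and form of the interaction are arbitrary, and phase transitions are allowed.

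The choice of the target matters. Under stationarity and ergodicity alone there is no universally consistent estimator of a marginal density (Adams and Nobel (1998)) or of the regression of a response on its own covariate (Nobel (1999)). For time series the conditional mean given the entire past can be estimated; see Ornstein (1978), Morvai, Yakowitz, and Györfi (1996), and Algoet (1999). There the prediction errors are martingale differences, a property that is lost when one conditions on all sides.

The spatial results known to us assume a model or a mixing condition. Parametric Gibbs processes are treated by Jensen and Møller (1991) and Dereudre and Lavancier (2017), and pair interactions by Diggle, Gates, and Stibbard (1987). Csiszár and Talata (2006) consider Markov fields with a finite alphabet, Dagan et al. (2021) Ising models, and Levina and Bickel (2006) mixing Markov fields. Weissman et al. (2005) use two-sided contexts to denoise stationary sequences observed through a known memoryless channel. Sickert Karam et al. (2026) describe nonparametric intensity estimation in the presence of interaction as largely open.

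The usual uniform law of large numbers for growing classes is not available under stationarity alone. We replace it by the following argument. If a sieve fitted the data better than the true conditional mean, then a stabilized version of the fit would do so without looking at the response it predicts. That is impossible. A stable selection of windows on all scales turns this into an almost sure statement. The use of stability as a proof device is related to Bassily et al. (2016).

Let $\Phi=\sum_i\varepsilon_{(S_i,X_i,Y_i)}$ have distinct locations $S_i\in\mathbb R^d$, covariates $X_i\in\mathbb R^p$, $p\ge0$, and responses $Y_i\in\mathbb R$. Throughout, the expected number of locations in a bounded set is finite. Put $(X(s),Y(s))=(X_i,Y_i)$ if $s=S_i$, and $(0,0)$ otherwise. The *view* from $s$ and the *design measure* are
$$V(s)=\Big(X(s),\sum_{S_i\ne s}\varepsilon_{(S_i-s,X_i,Y_i)}\Big),\qquad \mu(ds)=\sum_i\varepsilon_{S_i}(ds)+a\,ds .$$
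Here $a\in\{0,1\}$ is fixed. Ordinary regression is the case $a=0$, and $a=1$ serves for intensities.

A *predictor* is a random function $s\mapsto h(s,V(s))$ with $h$ measurable and nonrandom. Suppose that $E\int_W|Y|\,d\mu<\infty$ for bounded $W$. By the Radon–Nikodym theorem there is a predictor $m$, the *regression function*, such that
$$E\int_W (Y-m)\,h\,d\mu=0\tag{1.1}$$
for all bounded predictors $h$ and bounded Borel sets $W$.

Let $\theta_s$ shift all locations by $-s$. If $\Phi$ is stationary, the Palm measure $P^0$ of $\mu$ is the finite measure determined by
$$E\int F(s,\theta_s\Phi)\,\mu(ds)=\iint F(s,\cdot)\,dP^0\,ds .\tag{1.2}$$
Under $P^0$ we write $Y=Y(0)$ and $V=V(0)$. Then $m=E^0(Y\mid V)$ is a function of the view alone. For $a=0$ and iid marks independent of the locations it equals $E(Y\mid X)$. Stationary random fields on $\mathbb Z^d$ are included by shifting the lattice uniformly.

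Put $W_n=[-n,n)^d$ and
$$\|F\|_n^2=\frac1{|W_n|}\int_{W_n}F(\theta_s\Phi)^2\,\mu(ds).$$
The ergodic theorem of Nguyen and Zessin (1979) gives, for stationary $\Phi$ and $F\in L^2(P^0)$,
$$\|F\|_n\to\|F\|_*\ \text{ a.s.},\qquad E\|F\|_*^2=\int F^2dP^0 ,\tag{1.3}$$
where the limit may be random.

Order the points $S_i\neq s$ by their distance from $s$, breaking ties lexicographically. The *local view* $V_k(s)$ consists of $X(s)$ and the vectors $(1,S_i-s,X_i,Y_i)$ of the first $k$ points within distance $k^{1/d}$. It is padded with zeros if there are fewer such points. Thus $V_k$ is a Euclidean vector of dimension $O(k)$, and $\sigma(V_k)\uparrow\sigma(V)$. Let $\mathcal N(\epsilon,\mathcal F)$ be the supremum of the $L^1(\nu)$ covering numbers of $\mathcal F$ over finitely supported probability measures $\nu$.

**Condition A)**

1) $\mathcal F_1\subset\mathcal F_2\subset\dots$ are countable classes of measurable functions of the view. Their union is dense in $L^2(\nu)$ for every finite measure $\nu$.

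2) The members of $\mathcal F_n$ are functions of $V_{k_n}$ bounded by $B_n$, and $\log\mathcal N(n^{-d},\mathcal F_n)\le H_n$. Here $k_n,B_n\to\infty$ and
$$k_nB_n^6\,(H_n+\log^3n)/n^d\to0 .\tag{1.4}$$

For example, let $\sigma$ be continuous and nondecreasing with limits $0$ and $1$. Let $\mathcal F_n$ consist of the neural nets
$$\sum_{i=1}^{K_n}c_i\,\sigma(w_i\cdot V_k+b_i),\qquad k\le k_n,\quad |c_i|\le\beta_n,$$
with rational parameters, where $k_n,K_n,\beta_n\uparrow\infty$. Denseness follows from Hornik (1991) and martingale convergence. The single units form a VC class of dimension $O(k)$. By van der Vaart and Wellner (1996, Theorem 2.6.7), Condition A) therefore holds with $B_n=K_n\beta_n$ and $H_n=O(K_nk_n\log n)$, provided that $k_n^2K_n^7\beta_n^6\log^3n=o(n^d)$.

A *sieved least squares estimator* is a measurable choice of $\widehat m_n\in\mathcal F_n$ with
$$\|Y-\widehat m_n\|_n^2\le\inf_{f\in\mathcal F_n}\|Y-f\|_n^2+\frac1n .\tag{1.5}$$
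It requires only the points within distance $k_n^{1/d}=o(n)$ of $W_n$. We measure its error by $\|\widehat m_n-m\|_n$. This is an average over the observed window, whereas Döhler and Rüschendorf integrate with respect to the design distribution. Prediction of an unobserved response is treated in Section 4.

## 2 Universal consistency of sieved least squares estimators

We first state the main result and reduce it to a lower bound for the empirical risk with bounded responses.

**Theorem 2.1 (Universal strong consistency)** *Assume Condition A). For every stationary $\Phi$ with finite intensity and $\int Y^2dP^0<\infty$,*
$$\|\widehat m_n-m\|_n\to0\quad\text{a.s.}$$

Let $Y^L$ be $Y$ truncated at $\pm L$, and put $m^L=E^0(Y^L\mid V)$. The responses inside the view are not truncated. Put $\mathcal G_n=\{(f+f')/2:f,f'\in\mathcal F_n\}$. The next step adapts the truncation argument of Lugosi and Zeger (1995).

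**Theorem 2.2 (Reduction to a risk bound)** *The conclusion of Theorem 2.1 holds if, for every $L\in\mathbb N$,*
$$\liminf_{n\to\infty}\inf_{f\in\mathcal G_n}\|Y^L-f\|_n\ge\|Y^L-m^L\|_*\quad\text{a.s.}\tag{2.1}$$

**Proof:** By (2.1) and the triangle inequality,
$$\liminf_n\inf_{f\in\mathcal G_n}\|Y-f\|_n\ge\|Y-m\|_*-2\|Y-Y^L\|_*-\|m-m^L\|_* .$$
By (1.3) the last two terms tend to zero in $L^2(P)$ as $L\to\infty$. Hence (2.1) also holds for $Y$ and $m$.

Fix $g\in\bigcup_n\mathcal F_n$. For large $n$, the parallelogram identity and (1.5) give
$$\tfrac14\|\widehat m_n-g\|_n^2\le\|Y-g\|_n^2-\big\|Y-\tfrac12(\widehat m_n+g)\big\|_n^2+\tfrac1n .$$
Therefore
$$\limsup_n\|\widehat m_n-g\|_n^2\le4\big(\|Y-g\|_*^2-\|Y-m\|_*^2\big).$$
The right side has expectation $4\int(g-m)^2dP^0$. It follows that
$$E\limsup_n\|\widehat m_n-m\|_n^2\le10\int(g-m)^2dP^0,$$
which is arbitrarily small by denseness. □

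## 3 A uniform lower bound for the empirical risk

We need to know where one point can enter the empirical risk. Let $N_k(s)$ consist of $s$ and of all $t$ such that a point placed at $s$ would be listed in $V_k(t)$. The first two lemmas do not use stationarity.

**Lemma 3.1** *a) The pair $(s,V(s))$ determines the set $N_k(s)$, the restriction of $\mu$ to its complement, and $(V_k(t),Y(t))$ for $t\notin N_k(s)$.*

*b) With $\kappa=c_dk$, where $c_d$ depends only on $d$,*
$$\mu(N_k(s))\le\kappa,\qquad \mu\{s':t\in N_k(s')\}\le\kappa\qquad\text{for all }s,t .$$

**Proof:** The objects in a) do not change when a point at $s$ is deleted.

Both sets in b) lie in a ball of radius $k^{1/d}$, which bounds their Lebesgue measure. The second contains at most $k+1$ locations. For the first we use the argument of Stone (1977). Cover $\mathbb R^d\setminus\{s\}$ by finitely many cones with apex $s$ and angular diameter less than $\pi/3$. If $t,t'$ lie in one cone and $|t'-s|\le|t-s|$, then $|t-t'|<|t-s|$. So each cone contains at most $k$ locations belonging to $N_k(s)$. □

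The next lemma converts a good fit into a good predictor. It uses subsampling, a familiar way of obtaining stability (see Soloff, Barber, and Willett (2024)).

**Lemma 3.2 (From a fit to a predictor)** *Let $W$ be a bounded Borel set and $Z=Y^L$. Let $\mathcal H$ be a countable class of functions of $(s,V_k(s))$, bounded by $B\ge L$, with $\log\mathcal N(\epsilon,\mathcal H)\le H$. For every $\alpha>0$ there is a predictor $\bar h$ with $|\bar h|\le B$ such that, for every realization,*
$$\int_W(Z-\bar h)^2d\mu\le\inf_{h\in\mathcal H}\int_W(Z-h)^2d\mu+(12\alpha+16B\epsilon)\mu(W)+\frac{8\kappa B^6(H+1)}{\alpha^2}+1 .$$

**Proof:** Fix the realization and put $\ell_h=(Z-h)^2\in[0,4B^2]$ and $\gamma=\alpha/(\kappa B^2)$. Let $\Xi$ be a Poisson process on $W$ with intensity measure $\gamma\mu$. Let $h_\Xi$ be the first member of $\mathcal H$ for which $\gamma^{-1}\int\ell_h\,d\Xi$ is within $1$ of its infimum.

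Write $\Xi^s$ for the restriction of $\Xi$ to $W\setminus N_k(s)$ and define
$$\bar h(s)=E_\Xi\,h_{\Xi^s}(s).$$
By Lemma 3.1 a) this is a predictor. The event $\Xi^s\ne\Xi$ has probability at most $\gamma\kappa$. Jensen's inequality therefore gives $(Z-\bar h)^2(s)\le E_\Xi\ell_{h_\Xi}(s)+4\alpha$. Consequently
$$\int_W(Z-\bar h)^2d\mu\le\inf_h\int_W\ell_h\,d\mu+1+4\alpha\mu(W)+2\Gamma,$$
where $\Gamma=E_\Xi\sup_h|\gamma^{-1}\int\ell_h\,d\Xi-\int_W\ell_h\,d\mu|$.

Symmetrize with an independent copy $\Xi'$. Given the $N$ points of $\Xi+\Xi'$, the difference $\Xi-\Xi'$ attaches independent fair signs to them. Cover $\mathcal H$ in $L^1$ of their empirical distribution, and note that $|\ell_h-\ell_{h'}|\le4B|h-h'|$. The maximal inequality for finitely many Rademacher sums yields
$$\gamma\Gamma\le E\Big[4B\epsilon N+4B^2\sqrt{2N(H+1)}\Big],\qquad EN=2\gamma\mu(W).$$
Hence
$$2\Gamma\le16B\epsilon\mu(W)+16\sqrt{\kappa B^6(H+1)\mu(W)/\alpha}.$$
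The last term is at most $8\alpha\mu(W)+8\kappa B^6(H+1)/\alpha^2$. □

Together with (1.1), this lemma bounds overfitting in expectation. It does not provide summable probabilities. To obtain an almost sure bound we show that recurrent overfitting could be exploited on a positive fraction of space.

**Theorem 3.3 (Uniform lower bound, bounded case)** *Under Condition A), relation (2.1) holds for every stationary $\Phi$ with finite intensity.*

**Proof:** Put $Z=Y^L$ and fix $\delta,u>0$. Choose $k_0$ such that $g=E^0(Z\mid V_{k_0})$ satisfies $\int(g-m^L)^2dP^0\le\delta$. We may take $|g|\le L$. Define
$$G_n=\|Z-g\|_n^2-\inf_{f\in\mathcal G_n}\|Z-f\|_n^2 .$$
We shall prove
$$P\big(\limsup_nG_n>4^du\big)\le2^{d+1}\delta/u .\tag{3.1}$$

*Step 1: one cube.* Let $Q$ be a half-open dyadic cube of side $2^j$, with $j$ large. Put $\bar n=2^{j-2}$, $I_j=\{n:\bar n/2<n\le\bar n\}$, $k=k_{\bar n}\ge k_0$ and $B=B_{\bar n}\ge L$.

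Let $\mathcal H_Q$ consist of $g$ and of the functions equal to $f$ on $z+W_n$ and to $g$ elsewhere. Here $f\in\mathcal G_{\bar n}$, $n\in I_j$, $z\in\mathbb Z^d$ and $z+W_n\subset Q$. Then
$$\log\mathcal N(\bar n^{-d},\mathcal H_Q)\le2H_{\bar n}+(d+1)j .$$
Write $e_h=(Z-g)^2-(Z-h)^2$ for the gain of $h$, and put
$$G_Q=\frac1{|Q|}\sup_{h\in\mathcal H_Q}\int_Qe_h\,d\mu\ \ge0 .$$

Apply Lemma 3.2 with $\alpha^3=\kappa B^6(H+1)/|Q|$, where $H$ is the entropy bound above. By (1.4) we obtain predictors $\bar h_Q$ and constants $r_j\to0$ such that $e_Q:=e_{\bar h_Q}$ satisfies
$$\int_Qe_Q\,d\mu\ge|Q|G_Q-r_j\big(\mu(Q)+|Q|\big).\tag{3.2}$$
Since $e_Q\le4L^2$, it follows for large $j$ that
$$\int_Q|e_Q|\,d\mu\le(8L^2+1)\big(\mu(Q)+|Q|\big).\tag{3.3}$$

Define $G_Q^s$ like $G_Q$, but with the integral taken over $Q\setminus N_k(s)$. By Lemma 3.1, $s\mapsto G_Q^s$ is a predictor, and by (1.4)
$$|G_Q-G_Q^s|\le4B^2\kappa\,2^{-jd}=:\eta_j=o(j^{-3}).\tag{3.4}$$

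*Step 2: selection of cubes.* Consider the dyadic subcubes of $D=[0,2^{J'})^d$ with sides $2^j$, $J\le j\le J'$. Let $U$ be the union of those with $G_Q\ge u$. Put $\phi(x)=\min\{1,(2x/u-1)^+\}$ and
$$w_Q=\phi(G_Q)\prod_{Q\subsetneq Q'\subset D}\big(1-\phi(G_{Q'})\big).$$
Then $\sum_{Q\ni s}w_Q\le1$, with equality for $s\in U$. Also $w_Q>0$ implies $G_Q>u/2$. By (3.2),
$$\sum_Qw_Q\int_Qe_Q\,d\mu\ge\frac u2|U|-\sup_{j\ge J}r_j\,\big(\mu(D)+|D|\big).\tag{3.5}$$

Define $w_Q^s$ in the same way from the quantities $G^s_{Q'}$. These weights are predictors, and $\sum_{Q\ni s}w_Q^s\le1$. The gain $e_Q$ is affine in $Z$, with coefficients that are bounded predictors. So (1.1), applied to $Z$ and $m^L$, gives
$$E\sum_Q\int_Qw_Q^s\,e_Q\,d\mu=E\sum_Q\int_Qw_Q^s\big[(m^L-g)^2-(m^L-\bar h_Q)^2\big]d\mu\le\delta|D| .\tag{3.6}$$

For a cube of side $2^j$ we have $|w_Q-w_Q^s|\le(2/u)\sum_{i\ge j}\eta_i$. By (3.3), replacing $w_Q^s$ by $w_Q$ changes the left side of (3.6) by at most
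$$\frac2u(8L^2+1)\big(E\mu(D)+|D|\big)\sum_{j\ge J}\sum_{i\ge j}\eta_i .$$
The double sum tends to zero as $J\to\infty$ by (3.4), and $E\mu(D)/|D|$ is constant. Combining this with (3.5) and (3.6), we get
$$E|U|/|D|\le2\delta/u+o(1)\quad\text{as }J\to\infty,\text{ uniformly in }J'.\tag{3.7}$$

*Step 3: return to the windows $W_n$.* Let $A_n$ be the event that $n$ is the first index in $\bigcup_{J\le j\le J'}I_j$ with $G_n\ge4^du$. Let $n\in I_j$. At least $2^{-d}|D|$ lattice points $z$ have the property that $z+W_n$ lies in one of our cubes $Q$ of side $2^j$.

If $\theta_z\Phi\in A_n$ for such a $z$, then $G_Q\ge u$, because $|W_n|\ge4^{-d}|Q|$. In that case $z+[0,1)^d\subset U$. The events $A_n$ are disjoint, so stationarity gives
$$E|U|\ge2^{-d}|D|\sum_nP(A_n).$$
Letting $J'\to\infty$ and then $J\to\infty$ in (3.7) proves (3.1).

Finally take $u=\sqrt\delta$. By (1.3), $P(\|g-m^L\|_*>\delta^{1/4})\le\sqrt\delta$. Thus, outside an event of probability at most $(2^{d+1}+1)\sqrt\delta$,
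$$\liminf_n\inf_{f\in\mathcal G_n}\|Z-f\|_n\ge\|Z-m^L\|_*-(2^d+1)\delta^{1/4}.$$
Since $\delta$ is arbitrary, (2.1) follows. □

**Proof of Theorem 2.1:** Combine Theorems 2.2 and 3.3. □

For finite classes, exponential weights give a sharper version of Lemma 3.2. The variance cancellation below resembles that of Leung and Barron (2006) for independent Gaussian errors.

**Theorem 3.4 (Oracle inequality under arbitrary dependence)** *Let $\Phi$ be any process as in Section 1, not necessarily stationary, with $|Y_i|\le B$. Let $W$ be a bounded Borel set and let $\mathcal H$ consist of $M$ functions of $(s,V_k(s))$ bounded by $B$. Put*
$$\mathcal R(h)=E\int_W(h-m)^2d\mu,\qquad R=64\,c_d\,kB^2\log M .$$

*a) There is a predictor $\bar h$, constructed without knowledge of the law of $\Phi$, with $\mathcal R(\bar h)\le\min_{h\in\mathcal H}\mathcal R(h)+R$.*

*b) A minimizer $\widehat m$ of $\int_W(Y-h)^2d\mu$ over $\mathcal H$ satisfies*
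$$\mathcal R(\widehat m)^{1/2}\le3\min_{h\in\mathcal H}\mathcal R(h)^{1/2}+2R^{1/2}.$$

*c) Let $a=0$, $B=1$, $k\ge1$ and $M=2^N$. There are $W$ and $\mathcal H$ such that every estimator has risk at least $\frac3{16}(k+1)\log_2M$ for some process with $m\in\mathcal H$.*

**Proof:** a) Put $\ell_h=(Y-h)^2$ and $\tau=1/(64\kappa B^2)$. Define probability measures on $\mathcal H$ by
$$\pi(h)\propto\exp\Big(-\tau\int_W\ell_h\,d\mu\Big),\qquad \pi^s(h)\propto\exp\Big(-\tau\int_{W\setminus N_k(s)}\ell_h\,d\mu\Big).$$
By Lemma 3.1, $\bar h(s)=\sum_h\pi^s(h)h(s)$ is a predictor.

Let $v(s)^2=\operatorname{Var}_\pi h(s)$ and $J_s(h)=\int_{W\cap N_k(s)}\ell_h\,d\mu$. The measures $\pi_x\propto\pi e^{x\tau J_s}$, $0\le x\le1$, join $\pi$ to $\pi^s$. Since $0\le\tau J_s\le1/16$, variances under $\pi_x$ and $\pi$ agree within a factor $2$. Moreover $\ell_h$ is $4B$-Lipschitz in $h$. Therefore
$$E_{\pi^s}\ell_h(s)-E_\pi\ell_h(s)=\tau\int_0^1\operatorname{Cov}_{\pi_x}(\ell_h(s),J_s)\,dx\le32\tau B^2v(s)\int_{W\cap N_k(s)}v\,d\mu .$$
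By Lemma 3.1 b) and $2v(s)v(t)\le v(s)^2+v(t)^2$, the integral of the right side over $W$ is at most $\frac12\int_Wv^2d\mu$. On the other hand,
$$(Y-\bar h)^2(s)=E_{\pi^s}\ell_h(s)-\operatorname{Var}_{\pi^s}h(s)\le E_{\pi^s}\ell_h(s)-\tfrac12v(s)^2 .$$
Hence, for every realization,
$$\int_W(Y-\bar h)^2d\mu\le E_\pi\int_W\ell_h\,d\mu\le\min_h\int_W\ell_h\,d\mu+\frac{\log M}{\tau}.\tag{3.8}$$
The second inequality holds because the entropy of $\pi$ is at most $\log M$. Take expectations and use (1.1).

b) Let $g$ minimize $\mathcal R$ over $\mathcal H$. Inequality (3.8) for the class $\{(h+g)/2\}$, together with (1.1), gives
$$E\int_W\big(Y-\tfrac12(\widehat m+g)\big)^2d\mu\ge E\int_W(Y-m)^2d\mu-R .$$
The parallelogram identity now yields $E\int_W(\widehat m-g)^2d\mu\le4\mathcal R(g)+4R$, which implies b).

c) Take $N$ widely separated groups of $k+1$ fixed locations, each of diameter less than $1$, and let $W$ contain them. The groups are independent. In group $c$ the responses have density $1+\vartheta_c\prod_iy_i$ with respect to the uniform law on $\{\pm1\}^{k+1}$, where $\vartheta_c=\pm\frac12$.

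At each location, $m$ equals $\vartheta_c$ times the product of the other $k$ responses of the group. This gives $2^N$ candidate functions. Under the uniform prior the posterior variance of each $\vartheta_c$ is $3/16$, so the Bayes risk is $\frac3{16}(k+1)N$. □

## 4 Pointwise consistency and estimation of conditional laws

We now prove spatial counterparts of the theorem of Ornstein (1978). The estimators use very rapidly growing windows and serve as existence proofs.

**Theorem 4.1 (Universal pointwise consistency)** *There are measurable functions $\psi_n$ of the view, involving only points within distance $n$, with the following property. For every stationary $\Phi$ with finite intensity and $\int|Y|\,dP^0<\infty$,*
$$\psi_n(V)\to m(V)\quad P^0\text{-a.e.}$$
*In particular, almost surely $\psi_n(V(S_i))\to m(V(S_i))$ for all $i$.*

**Theorem 4.2 (Conditional laws)** *Let $\Delta$ be a bounded Borel set and $\Pi$ the law of the unit Poisson process on $\Delta$. There are random probability measures $K_n$, computed from the points in $\{|s|\le n\}\setminus\Delta$, with the following property. Let $\Phi$ be unmarked and stationary with finite intensity, and suppose that $\mathcal L(\Phi_\Delta\mid\Phi_{\Delta^c})\ll\Pi$ a.s. Then*
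$$\big\|K_n-\mathcal L(\Phi_\Delta\mid\Phi_{\Delta^c})\big\|_{TV}\to0\quad\text{a.s.}$$

We treat two settings together. In setting (I), $V$ and $\mu$ are as before and $\Delta=\{0\}$. In setting (II), $V(s)=(\theta_s\Phi)_{\Delta^c}$, the $V_k$ are formed from this view, $\mu$ is Lebesgue measure, and $P^0$ is the law of $\Phi$. In both settings let $Z_i(s)\in[-i,i]^{q_i}$ be a fixed measurable function of $(\theta_s\Phi)_\Delta$.

For each $i$ we use a uniformly shifted grid of cubes of side $b_i$ and a variable $\zeta_i$ uniform on $[0,1)$. These auxiliary objects are independent of each other and of $\Phi$. The joint system is stationary. Its Palm measure, again written $P^0$, is the product of the previous one and the law of the auxiliary objects.

**Proposition 4.3** *One can choose the $b_i$, increasing finite $\sigma$-fields $\mathcal A_i$ and $\mathcal A_i$-measurable statistics $\widehat z_i$, independently of the law of $\Phi$, such that:*

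*a) $\widehat z_i$ depends only on the auxiliary objects and on the part of $V$ within a deterministic distance;*

*b) $\sigma(V)\subset\mathcal A_\infty\subset\sigma(V,\text{auxiliary objects})$;*

*c) $|\widehat z_i-E^0(Z_i(0)\mid\mathcal A_i)|_1\to0$ $P^0$-a.e. for every stationary $\Phi$ with finite intensity.*

The idea is to make each estimate part of the conditioning information of the next. Each estimate is nearly calibrated in the sense of Foster and Vohra (1998), so the sequence is close to a martingale.

**Proof:** *Construction.* Call $s$ *$i$-sparse* if $V(s)$ has at most $i$ points within distance $1$. The label $C_i(s)$ consists of

- $C_{i-1}(s)$ and $\widehat z_{i-1}(s)$, if $i>1$;
- the indicator that $s$ is $i$-sparse;
- the coordinates of $V_1(s),\dots,V_i(s)$, truncated at $\pm i$ and rounded down to multiples of $2^{-i}$.

Choose $R_1\ge1$ with $\Delta\subset\{|s|\le R_1\}$, and put $R_{i+1}=R_i+\sqrt d\,b_i+1$. Our induction hypothesis is that $C_i(s)$ takes at most $c_i<\infty$ values, is a function of $V(s)$ and of the auxiliary objects seen from $s$, and involves only points within distance $R_i$ of $s$.

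Let $T(s)$ be the set of sites that lie in the same cube of grid $i$ as $s$ and have label $C_i(s)$. Let $z(s)$ be the $\mu$-average of $Z_i$ over $T(s)$. Let $z'(s)$ be its average over $\{t\in T(s):|t-s|>2R_i\}$. Averages over null sets are zero. With $\epsilon_i=2^{-i}/q_i$ define, coordinatewise,
$$\widehat z_i(s)=\epsilon_i\lfloor z'(s)/\epsilon_i+\zeta_i\rfloor,\qquad \widetilde z_i(s)=\epsilon_i\lfloor z(s)/\epsilon_i+\zeta_i\rfloor .$$
If $|t-s|>2R_i$, neither $C_i(t)$ nor $Z_i(t)$ involves a point in $s+\Delta$. So $\widehat z_i(s)$ can be computed from the view and the auxiliary objects, and the induction continues.

Put $\widehat z_i=\widehat z_i(0)$ and $\mathcal A_i=\sigma(C_i(0),\widehat z_i)$. Then a) and b) hold.

*Choice of $b_i$.* Let $Q_0$ be the cube of grid $i$ containing the origin. Formula (1.2) gives, for bounded shift covariant $F$,
$$\int F(0)\,dP^0=b_i^{-d}\,E\int_{Q_0}F(s)\,\mu(ds).\tag{4.1}$$
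In particular, $P^0(\mu(T(0))<\Lambda)\le c_i\Lambda b_i^{-d}$ for every $\Lambda>0$.

The $i$-sparse sites in a ball of radius $2R_i$ have $\mu$-measure at most a deterministic constant $\kappa_i$. In setting (II) this is clear. In setting (I), cover the ball by sets of diameter $1$, each of which contains at most $i+1$ sparse locations.

If $0$ is $i$-sparse and $\mu(T(0))\ge\Lambda>\kappa_i$, then $z(0)$ and $z'(0)$ differ by at most $2i\kappa_i/\Lambda$ in each coordinate. The variable $\zeta_i$ is independent of these averages and conditions. Writing $\|P^0\|$ for the total mass, we obtain
$$P^0\big(0\text{ is }i\text{-sparse},\ \widehat z_i\ne\widetilde z_i(0)\big)\le\frac{c_i\Lambda}{b_i^d}+\|P^0\|\frac{2iq_i\kappa_i}{\Lambda\epsilon_i}.\tag{4.2}$$
Choose first $\Lambda$ and then $b_i$ so that both fractions are at most $\epsilon_i/i$. This choice does not involve the law of $\Phi$.

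*Calibration.* Let $\chi$ be a function of the label and the rounded estimate, with $|\chi|\le1$ and $\chi=0$ on labels that are not sparse. The function $\chi(C_i,\widetilde z_i)$ is constant on each set $T(s)$. Hence (4.1) gives
$$\int\big(Z_i(0)-z(0)\big)\,\chi\big(C_i(0),\widetilde z_i(0)\big)\,dP^0=0 .$$
Rounding changes each coordinate by at most $\epsilon_i$. By (4.2), each coordinate of $\int(Z_i(0)-\widehat z_i)\chi(C_i(0),\widehat z_i)\,dP^0$ is therefore at most $7\epsilon_i(1+\|P^0\|)$ in absolute value.

For each coordinate take $\chi$, on sparse labels, to be the sign of $E^0(Z_i(0)\mid\mathcal A_i)-\widehat z_i$. This gives
$$\int_{\{0\text{ is }i\text{-sparse}\}}\big|E^0(Z_i(0)\mid\mathcal A_i)-\widehat z_i\big|_1\,dP^0\le7\cdot2^{-i}(1+\|P^0\|).$$
These bounds are summable, and the origin is $i$-sparse for all large $i$. This proves c). □

**Proof of Theorem 4.1:** Use setting (I) with $Z_i=Y^i$, the response truncated at $\pm i$. Since $Y^i\to Y$ and $|Y^i|\le|Y|$, dominated convergence along an increasing filtration (Hunt's lemma) gives
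$$E^0(Y^i\mid\mathcal A_i)\to E^0(Y\mid\mathcal A_\infty)\quad P^0\text{-a.e.}$$
The limit is $m$, by b) and the independence of the auxiliary objects. Thus $\widehat z_i\to m$ a.e.

By Fubini's theorem, the lower medians of $\widehat z_i$ over the auxiliary objects also converge to $m$. Let $\psi_n$ be this median for the largest $i$ with $R_{i+1}\le n$, and $0$ if there is no such $i$. The last assertion follows from (1.2). □

**Proof of Theorem 4.2:** Choose refining finite partitions $\mathcal Q_i$ that generate the $\sigma$-field of configurations in $\Delta$. In setting (II), let $Z_i$ be the vector of indicators of the cells of $\mathcal Q_i$. Let $f(V,\eta)$ be the conditional density with respect to $\Pi$. For $\eta\in C\in\mathcal Q_i$ with $\Pi(C)>0$ put
$$f_i(\eta)=\frac{P(\Phi_\Delta\in C\mid\mathcal A_i)}{\Pi(C)},\qquad \widehat f_i(\eta)=\frac{\widehat z_i(C)}{\Pi(C)} .$$
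Under $P\otimes\Pi$, the function $f_i$ is the conditional expectation of $f$ given $\mathcal A_i\otimes\sigma(\mathcal Q_i)$. Martingale convergence and Scheffé's lemma give $\int|f_i-f|\,d\Pi\to0$ a.s. By Proposition 4.3 c), also $\int|\widehat f_i-f_i|\,d\Pi\to0$ a.s.

Normalize $\widehat f_i\,\Pi$ to a probability measure, using $\Pi$ if it vanishes, and average over the auxiliary objects. By bounded convergence this preserves convergence in total variation. Reindex as in the preceding proof. □

## 5 Estimation of the conditional intensity of a Gibbs process

Let $\Phi=\sum_i\varepsilon_{S_i}$ be stationary with finite intensity. We call $\Phi$ a *Gibbs process* if it has a Papangelou conditional intensity. This is a function $\lambda(s)=\lambda(V(s))\ge0$ such that
$$E\sum_ih(S_i,V(S_i))=E\int h(s,V(s))\,\lambda(s)\,ds\qquad\text{for all measurable }h\ge0 .\tag{5.1}$$
Nothing else is assumed about $\lambda$.

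Take $p=0$, $Y_i=1$ and $a=1$. By (5.1), the function $m=\lambda/(1+\lambda)$ satisfies (1.1). The estimator (1.5) approximately minimizes
$$\sum_{S_i\in W_n}\big(1-f(V(S_i))\big)^2+\int_{W_n}f(V(s))^2ds .$$
The same reduction to a binary regression underlies the parametric logistic method of Baddeley et al. (2014).

Clip $\widehat m_n$ to $[0,1]$ and put $\widetilde\lambda_n=\widehat m_n/(1-\widehat m_n)\in[0,\infty]$. Let $T_n$ be the largest $T\in[0,n]$ with $\int_{W_n}(\widetilde\lambda_n\wedge T)\,ds\le\Phi(W_n)$. Our estimator is $\widehat\lambda_n=\widetilde\lambda_n\wedge T_n$.

**Theorem 5.1 (Universal strong consistency for the conditional intensity)** *Assume Condition A). For every stationary Gibbs process with finite intensity,*
$$\frac1{|W_n|}\int_{W_n}|\widehat\lambda_n(s)-\lambda(s)|\,ds\to0\quad\text{a.s.}$$
*Moreover, with $\psi_n=\psi_n(V(0))$ from Theorem 4.1, $\psi_n/(1-\psi_n)\to\lambda(0)$ a.s.*

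**Proof:** Let $\mathcal I$ be the invariant $\sigma$-field. We first show that
$$\Phi(W_n)/|W_n|\to E(\lambda(0)\mid\mathcal I)\quad\text{a.s.}\tag{5.2}$$
Approximate $A\in\mathcal I$ by local events with errors at most $2^{-j}$, and shift the $j$th event so that it depends only on points outside $W_j$. The upper limit of these events agrees a.s. with $A$ and is unaffected by deleting a point. Hence (5.1) gives
$$E[\Phi([0,1)^d)1_A]=E[\lambda(0)1_A].$$
The ergodic theorem now yields (5.2).

Write $|\cdot|_n$ for the $L^1$ norm with respect to normalized Lebesgue measure on $W_n$. Fix $T\in\mathbb N$ and put $D_T=E((\lambda(0)-T)^+\mid\mathcal I)$. The map $x\mapsto(x/(1-x))\wedge T$ is Lipschitz on $[0,1]$. By Theorem 2.1,
$$|\widetilde\lambda_n\wedge T-\lambda\wedge T|_n\to0\quad\text{a.s.}$$

Let $n\ge T$. If $T_n\ge T$, then $\widehat\lambda_n\ge\widetilde\lambda_n\wedge T$ and $|\widehat\lambda_n|_n\le\Phi(W_n)/|W_n|$. If $T_n<T$, then $\widehat\lambda_n\le\widetilde\lambda_n\wedge T$ and, by continuity, $|\widehat\lambda_n|_n=\Phi(W_n)/|W_n|$. In both cases
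$$|\widehat\lambda_n-\widetilde\lambda_n\wedge T|_n\le\Big|\frac{\Phi(W_n)}{|W_n|}-|\widetilde\lambda_n\wedge T|_n\Big|\to D_T .$$
Thus $\limsup_n|\widehat\lambda_n-\lambda|_n\le2D_T$. Since $E\lambda(0)$ is the intensity of $\Phi$, we have $D_T\downarrow0$ a.s.

For $a=1$ the Palm measure $P^0$ dominates the law of $\Phi$. The pointwise assertion therefore follows from Theorem 4.1. □

**Remark 5.2** *Theorem 3.4 gives rates that do not require uniqueness of the Gibbs measure. For example, let $\lambda(s)=z\prod_{S_i\ne s}\varphi(|S_i-s|)$ with $z\le z_0$ and $0\le\varphi\le1$. Suppose that $\varphi=0$ on $[0,r_0]$ for some $r_0>0$, that $\varphi$ lies in a Hölder ball of order $\beta$ on $(r_0,\infty)$, and that $1-\varphi(r)\le ce^{-r}$, with all constants known.*

*Cut the interaction at $r=2d\log n$. Because of the hard core, $k=O(\log^dn)$ neighbours suffice. An $\epsilon$-net for $(z,\varphi)$ has $\log M=O(\epsilon^{-1/\beta}\log n)$ and approximates $\lambda$ within $O(k\epsilon+n^{-d})$. Take $\epsilon=|W_n|^{-\beta/(2\beta+1)}$ and apply Theorem 3.4 b) to the corresponding functions $\lambda/(1+\lambda)$. The resulting estimator of $\lambda$ has mean squared error, averaged over $W_n$, at most of order*
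$$|W_n|^{-2\beta/(2\beta+1)}\log^{2d}n .$$
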